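\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\thl}{\underline{\theta}}
\newcommand{\thu}{\overline{\theta}}
\newcommand{\tal}{\underline{\tau}}
\newcommand{\tup}{\overline{\tau}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Logarithmic last-iterate rates for projective splitting\\
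with uncapped proximal-Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves introduced proximal-Newton steps into projective splitting. He selects
their stepsizes by the Monteiro--Svaiter large-step condition, with an extra
term that caps them. We determine the effect of removing the cap when each block
is the sum of a maximal monotone operator and a smooth monotone operator. Weak
convergence persists, and the best residual among $N$ iterates is $O(N^{-1/4})$,
which is tight. The worst-case residual of the last iterate, however, decays only
like a power of $1/\ln N$. For relaxation parameter $\tau$ and every large $N$,
we construct a two-operator problem whose $N$th residual is at least
$(\ln N)^{-\nu/2-o(1)}$, where $\nu=\log_2(2/\tau)$. We also prove a logarithmic
upper bound for any number of operators. The exponents agree when the large-step
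condition is imposed as an equation and the linearization errors vanish. For
$\tau=1$, the sharp rate is then $(\ln N)^{-1/2+o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:int}

We study projective splitting (PS) for the monotone inclusion
\begin{equation}\label{eq:prob}
 0\in\sum_{i=1}^n G_i^*T_i(G_iz),\qquad T_i=A_i+D_i.
\end{equation}
Here the $G_i$ are bounded linear maps with $G_n=I$, the $A_i$ are maximal
monotone, and each $D_i$ is monotone with an $m_i$-Lipschitz derivative.
Alves~\cite{alves} showed that a PS method may replace the resolvent of $T_i$ by
a proximal-Newton step, in which $D_i$ is linearized. He proved weak convergence
of the resulting algorithm. We ask how far his stepsize rule can be relaxed, and
at what price.

\head{The extended-solution set and the residual.}
A PS method updates a point $p=(z,w_1,\dots,w_{n-1})$ by relaxed projections onto
half-spaces that contain
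\[
 \Sol:=\{p\mid w_i\in T_i(G_iz),\ i=1,\dots,n\},
 \qquad\text{where}\quad w_n:=-\sum_{i<n}G_i^*w_i .
\]
We measure the quality of $p$ by how far these inclusions are from holding:
\begin{equation}\label{eq:res}
 \res(p):=\Big(\sum_{i=1}^n\dist^2\big((G_iz,w_i),\Gr T_i\big)\Big)^{1/2}.
\end{equation}
This function is Lipschitz, vanishes exactly on $\Sol$, and involves no stepsize.

\head{The large-step condition and its cap.}
For problem \eqref{eq:prob}, the algorithm of~\cite{alves} requires the stepsize
$\rho_i^k$ and the proximal-Newton point $x_i^k$ to satisfy
\begin{equation}\label{eq:rule}
 \thl\le\delta\rho_i^k+\big(m_i\rho_i^k\norm{x_i^k-G_iz^k}\big)^2\le\thu,
\end{equation}
with $\delta>0$ (written $\hat\delta$ there). For $\delta=0$ this is the
large-step condition of Monteiro and Svaiter~\cite{ms}. It lets the stepsizes
grow as the error decreases, and for a single operator it is the source of their
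$O(N^{-1})$ pointwise and $O(N^{-3/2})$ ergodic bounds. The term $\delta\rho_i^k$
imposes the cap $\rho_i^k\le\thu/\delta$, which the convergence proof
in~\cite{alves} uses. One might hope that removing the cap would bring
second-order speed to PS.

The setting of~\cite{alves} also allows Lipschitz and cocoercive components.
Their constants enter the stepsize rule and bound $\rho_i^k$ by themselves, so we
omit these components.

\head{Main contributions of this work.}
Let $\delta=0$, fix a relaxation parameter $\tau\in(0,2)$, and put
$\nu=\log_2(2/\tau)$. The rates below are worst-case rates over all dimensions,
with the algorithmic parameters and a bound on $\dist(p^0,\Sol)$ fixed.
\begin{enumerate}
\item The iterates still converge weakly, and
$\min_{k\le N}\res(p^k)=O(N^{-1/4})$. This order is attained with $n=2$
(Theorem~\ref{th:upper} and Proposition~\ref{pr:best}).
\item The last iterate has no polynomial rate. For every large $N$ there is a
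problem with $n=2$, of dimension $O(N)$, and a run of the algorithm with
\[
 \res(p^N)\ge(\ln N)^{-\nu/2-o(1)}
\]
(Theorem~\ref{th:lower}). This is our main result. The run keeps the middle term
of \eqref{eq:rule} constant, so it does not exploit the tolerance of the line
search.
\item Every run satisfies
$\res(p^N)=O\big((\ln\ln N/\ln N)^{\nu_\chi/2}\big)$, with an explicit
$\nu_\chi\in(0,\nu]$ (Theorem~\ref{th:upper}). We have $\nu_\chi\to\nu$ as
$\thu\to0$ and $\thu/\thl\to1$. We have $\nu_\chi=\nu$ if $\thl=\thu$ and the
linearization errors vanish.
\end{enumerate}
In this last case, with $\tau=1$, the residual first falls below $\epsilon$
within $O(\epsilon^{-4})$ iterations. Yet the worst-case number of iterations
until it stays below $\epsilon$ is $\exp(\epsilon^{-2+o(1)})$.

For comparison, our argument gives a polynomial last-iterate rate for each fixed
$\delta>0$. No such rate holds uniformly as $\delta\downarrow0$
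(Corollary~\ref{co:final}).

\head{Earlier work on splitting and large steps.}
PS is due to Eckstein and Svaiter~\cite{es08,es09}, and linear compositions were
added in~\cite{acs}. For stepsizes bounded away from $0$ and $\infty$,
Machado~\cite{machado} proved an $O(N^{-1/2})$ best-iterate bound and an
$O(N^{-1})$ ergodic bound for two operators. Under similar stepsize restrictions,
Johnstone and Eckstein~\cite{je} obtained ergodic rates for objective values, and
linear rates under strong monotonicity and cocoercivity. For the proximal point
and Douglas--Rachford methods, the fixed-point residual is nonincreasing, so the
last iterate has the rate $O(N^{-1/2})$~\cite{bl,dy}. Large-step searches remain
in use in recent higher-order methods~\cite{jy}. We know of no earlier analysis
of PS under the uncapped condition.

Several of our tools have precedents. The auxiliary operator of
Section~\ref{sec:conv} is built from a resolvent with cubic regularization, as
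in~\cite{nesterov}; see~\cite{bui,giselsson} for descriptions of PS through
generalized resolvents. Comparison with a second proximal sequence goes back at
least to Kobayashi~\cite{kobayashi}, and moving comparison points yield
last-iterate bounds for subgradient methods in~\cite{zg}. Plane rotations are the
standard worst cases for the proximal point method~\cite{gy}. Prescribing
finitely many graph points and extending them to a maximal monotone operator is
standard in performance estimation~\cite{rtbg}.

\head{Organization of the paper.}
Section~\ref{sec:pre} collects elementary facts, and Section~\ref{sec:alg} states
the algorithm. The upper bounds are proved in Section~\ref{sec:conv} and the
lower bounds in Section~\ref{sec:low}.

\head{General notation.}
All Hilbert spaces are real; a complex space carries the real part of its inner
product. We write $\Gr T$ for the graph of $T$, $J_T=(I+T)^{-1}$ for its
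resolvent, and $D_{(u)}(x)=D(u)+D'(u)(x-u)$ for the linearization of $D$ at $u$.
Given $\HH_0,\dots,\HH_{n-1}$ and $\gamma>0$, we set $\HH_n=\HH_0$ and equip
$\HHH=\HH_0\times\dots\times\HH_{n-1}$ with the Hilbert norm
$\norm p^2=\gamma\norm z^2+\sum_{i<n}\norm{w_i}^2$. Other products have the
usual norm.

\section{Basic results}\label{sec:pre}

We use the following facts from~\cite{bc}. Every monotone operator has a maximal
monotone extension. A continuous monotone map defined on the whole space is
maximal monotone, and so is its sum with a maximal monotone operator. The graph
of a maximal monotone $T$ is sequentially weak-strong closed, and $T$ is onto if
$\inf\norm{T(x)}\to\infty$ as $\norm x\to\infty$. Finally, a sequence that is
Fej\'er monotone with respect to a nonempty set, and whose weak cluster points
lie in that set, converges weakly to a point of the set.

\begin{lemma}\label{lm:cubic}
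For all $e,e'$ in a Hilbert space,
\[
 \inner{e-e'}{\norm e\,e-\norm{e'}\,e'}\ge
 \tfrac12(\norm e+\norm{e'})\norm{e-e'}^2 .
\]
\end{lemma}
\begin{proof}
The left side minus the right side is
$\frac12(\norm e+\norm{e'})(\norm e-\norm{e'})^2$.
\end{proof}

\begin{lemma}\label{lm:move}
Let $F$ be a continuous monotone map on a Hilbert space, let $\alpha>0$, and let
$q^+=J_{\alpha F}(q)$. Then:
\begin{itemize}
\item[\rm(a)] $\norm{F(q^+)}\le\norm{F(q)}$.
\item[\rm(b)] For all $p$ and $v$,
\[
 \norm{p-\alpha v-q^+}^2\le\norm{p-q}^2+\alpha^2\norm v^2
 -2\alpha\inner{p-q^+}{v-F(q^+)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $q-q^+=\alpha F(q^+)$. Monotonicity gives
$\inner{F(q^+)}{F(q)-F(q^+)}\ge0$, which implies (a). In (b), the right side
minus the left side is $\alpha^2\norm{F(q^+)}^2$.
\end{proof}

\section{The problem and the main algorithm}\label{sec:alg}

Our assumptions on \eqref{eq:prob} are the following, for $i=1,\dots,n$.
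\begin{itemize}
\item[(A1)] $G_i:\HH_0\to\HH_i$ is bounded and linear, and $G_n=I$.
\item[(A2)] $A_i$ is maximal monotone on $\HH_i$.
\item[(A3)] $D_i:\HH_i\to\HH_i$ is monotone and differentiable, and $m_i>0$ is a
Lipschitz constant of $D_i'$, not necessarily the least one.
\item[(A4)] $\Sol\ne\emptyset$.
\end{itemize}
A \emph{sample at} $p\in\HHH$ is a family of pairs $(x_i,y_i)\in\Gr T_i$,
$i=1,\dots,n$. With it we associate $e=(e_i)_{i\le n}$, $f=(f_i)_{i\le n}$,
$\varphi\in\R$ and $v\in\HHH$, given by
\begin{equation}\label{eq:sample}
\begin{gathered}
 e_i=G_iz-x_i,\qquad f_i=y_i-w_i,\qquad \varphi=\inner ef,\\
 v=\Big(\gamma^{-1}\sum_{i=1}^nG_i^*y_i,\ x_1-G_1x_n,\ \dots,\
 x_{n-1}-G_{n-1}x_n\Big).
\end{gathered}
\end{equation}
Thus $\varphi$ is the value at $p$ of the usual PS separator, and $v$ is its
gradient.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} PS with proximal-Newton steps and cap parameter
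$\delta$.
\smallskip\hrule\smallskip
\noindent{\bf Input:} $p^0\in\HHH$, $\gamma>0$, $\delta\ge0$,
$0<\tal\le\tup<2$ and $0<\thl\le\thu<2$.

\noindent For $k=0,1,2,\dots$:
\begin{enumerate}
\item For each $i$, set $(x_i^k,y_i^k)=(G_iz^k,w_i^k)$ and $r_i^k=0$ if this
pair lies in $\Gr T_i$. Otherwise find $\rho_i^k>0$ such that
\[
 x_i^k=J_{\rho_i^k(A_i+D_{i\,(G_iz^k)})}(G_iz^k+\rho_i^kw_i^k)
\]
satisfies \eqref{eq:rule}, and set
\[
 r_i^k=D_i(x_i^k)-D_{i\,(G_iz^k)}(x_i^k),\qquad
 y_i^k=w_i^k+\frac{G_iz^k-x_i^k}{\rho_i^k}+r_i^k .
\]
\item Form $e^k,f^k,\varphi_k,v^k$ by \eqref{eq:sample}. If $\varphi_k\le0$, set
$p^{k+1}=p^k$. Otherwise choose $\tau_k\in[\tal,\tup]$ and set
\[
 \alpha_k=\tau_k\varphi_k/\norm{v^k}^2,\qquad p^{k+1}=p^k-\alpha_kv^k .
\]
\end{enumerate}
\hrule\medskip

\noindent Some comments on Algorithm 1 are in order.
\begin{itemize}
\item[(i)] For $\delta>0$ and nondegenerate parameter intervals, it is
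\cite[Algorithm~2]{alves} without Lipschitz or cocoercive components and with a
proximal-Newton step in every block.
\item[(ii)] Step 1 is well defined also when $\delta=0$ or $\thl=\thu$. Indeed,
if $w_i^k\notin T_i(G_iz^k)$, then $\rho_i^k\norm{x_i^k-G_iz^k}$, as a function
of $\rho_i^k$, is an increasing homeomorphism of $(0,\infty)$; see
\cite[Lemma~4.3]{ms} and \cite[Section~5]{alves}.
\item[(iii)] The definition of the resolvent gives $y_i^k\in T_i(x_i^k)$, so
Step 1 produces a sample. In particular,
$\res(p^k)^2\le\norm{e^k}^2+\norm{f^k}^2$. Our lower bounds therefore also apply
to the quantity on the right, which is shown in~\cite{alves} to tend to zero.
\item[(iv)] We call a run \emph{exact} if all the linearization errors $r_i^k$
vanish. This covers PS with the true resolvents of $T_i$ and the rule
\eqref{eq:rule}: take $A_i=T_i$ and $D_i=0$.
\end{itemize}

\section{Convergence analysis of Algorithm 1}\label{sec:conv}

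The goal of this section is Theorem~\ref{th:upper}. Its main ingredient is
Proposition~\ref{pr:levels}, which compares the distances from the iterates to
two nested sets of approximate solutions.

The positive constants $c,C,c_0,C_1,\dots$ depend only on $n$, the $\norm{G_i}$,
the $m_i$, the scalar inputs of Algorithm 1, and an upper bound on
$\dist(p^0,\Sol)$. The values of $c$ and $C$ may change from line to line.

\begin{lemma}\label{lm:sample}
Take a sample at $p$ and a sample at $p'$, the latter marked by primes.
\begin{itemize}
\item[\rm(a)] $\inner{p-p'}{v-v'}\ge\inner{e-e'}{f-f'}$.
\item[\rm(b)] $\norm v\le C(\norm e+\norm f)$ and
$\varphi\le C(\norm e+\norm f)\norm v$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\sum_iG_i^*w_i=0$, expanding \eqref{eq:sample} gives
$\inner pv=\inner ef+\sum_i\inner{x_i}{y_i}$. This identity is purely algebraic,
so it also holds for the differences of the two samples. Now use the monotonicity
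of each $T_i$.

(b) We have $v=(\gamma^{-1}\sum_iG_i^*f_i,\,(G_ie_n-e_i)_{i<n})$, and hence
$\varphi=\inner{(e_n,-f_1,\dots,-f_{n-1})}{v}$.
\end{proof}

Define
\[
 K_i(\xi):=\thu^{-1/2}(\delta+m_i\norm\xi)\,\xi\qquad(\xi\in\HH_i).
\]
At each $p$ there is exactly one sample with $f_i=K_i(e_i)$ for all $i$. Indeed,
this requirement reads $w_i\in T_i(x_i)+K_i(x_i-G_iz)$. The operator on the right
is maximal monotone, and by Lemma~\ref{lm:cubic} it is uniformly monotone with a
cubic modulus. So the inclusion has a unique solution. We call this sample the
\emph{reference sample} at $p$, and denote its vector $v$ by $F(p)$.

\begin{lemma}\label{lm:defect}
\begin{itemize}
\item[\rm(a)] There is $c_0>0$ such that all reference samples, and all samples
generated by Algorithm 1, satisfy
\begin{equation}\label{eq:regular}
 \varphi\ge c_0(\delta+\norm e)\norm e^2,\qquad
 \norm f\le c_0^{-1}(\delta+\norm e)\norm e .
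\end{equation}
\item[\rm(b)] There is a constant $\chi\ge0$ such that, for every $k$ and every
reference sample,
\[
 \inner{e^k-e'}{f^k-f'}\ge-\chi\varphi_k .
\]
If $\delta=0$, one can take
\begin{equation}\label{eq:chi}
 \chi=\frac{\big((\thu/\thl)^{1/2}-1+\sigma\big)^2}{2(1-\sigma)},
\end{equation}
where $\sigma=\thu^{1/2}/2$ in general and $\sigma=0$ for exact runs.
\end{itemize}
\end{lemma}
\begin{proof}
For reference samples, (a) is immediate. Consider a generated sample, drop the
index $k$, and let $e_i\ne0$. Taylor's formula and \eqref{eq:rule} give
$\norm{r_i}\le m_i\norm{e_i}^2/2\le\thu^{1/2}\norm{e_i}/(2\rho_i)$. Hence
\begin{equation}\label{eq:block}
 \inner{e_i}{f_i}\ge(1-\sigma)\norm{e_i}^2/\rho_i,\qquad
 \norm{f_i}\le(1+\sigma)\norm{e_i}/\rho_i .
\end{equation}
By \eqref{eq:rule}, the number $s=\rho_i(\delta+m_i\norm{e_i})$ satisfies
$s\le\thu+\thu^{1/2}$ and $s+s^2\ge\thl$. So $s$ lies between two positive
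constants. If $e_i=0$, then $f_i=0$. Summing \eqref{eq:block} over $i$ gives (a).

For (b), put $\omega=\thu^{-1/2}(\delta+m_i\norm{e_i})$ and
$\lambda=1/(\rho_i\omega)=\thu^{1/2}/s$. Then
$\norm{r_i}\le\sigma\omega\norm{e_i}$, so
$\norm{f_i-K_i(e_i)}\le(|\lambda-1|+\sigma)\omega\norm{e_i}$.
Lemma~\ref{lm:cubic} and \eqref{eq:block} yield
\begin{align*}
 \inner{e_i-e_i'}{f_i-K_i(e_i')}
 &\ge\frac\omega2\norm{e_i-e_i'}^2
   -(|\lambda-1|+\sigma)\,\omega\norm{e_i}\norm{e_i-e_i'}\\
 &\ge-\frac{(|\lambda-1|+\sigma)^2}2\,\omega\norm{e_i}^2
 \ \ge\ -\frac{(|\lambda-1|+\sigma)^2}{2(1-\sigma)\lambda}\inner{e_i}{f_i}.
\end{align*}
The left side is nonnegative when $e_i=0$. Sum over $i$, and note that
$1\le\lambda\le(\thu/\thl)^{1/2}$ when $\delta=0$.
\end{proof}

We call a sample \emph{regular} if it satisfies \eqref{eq:regular}. Put
$\psi(s)=s(\delta+s)/(1+s)$.

\begin{lemma}\label{lm:regular}
\begin{itemize}
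\item[\rm(a)] A regular sample with $e\ne0$ satisfies
$\norm v\ge c\psi(\norm e)$ and $\varphi/\norm v\ge c\psi(\norm e)$.
\item[\rm(b)] If two regular samples satisfy $\norm{e'}\le s\norm e$ with
$s\le1$, then $\inner{e-e'}{f-f'}\ge(1-C_1s)\varphi$.
\item[\rm(c)] Two regular samples at the same point satisfy
$\norm e\le C\norm{e'}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Combine Lemma~\ref{lm:sample}(b), \eqref{eq:regular}, and the bound
$\norm e+\norm f\le C\norm e(1+\norm e)$.

(b) Since $\varphi'\ge0$, the left side is at least
$\varphi-\norm e\norm{f'}-\norm{e'}\norm f$. By \eqref{eq:regular}, each
subtracted term is at most $c_0^{-2}s\varphi$.

(c) Lemma~\ref{lm:sample}(a) gives $\inner{e-e'}{f-f'}\le0$. If $e\ne0$, item (b)
therefore rules out $\norm{e'}\le\norm e/(1+C_1)$.
\end{proof}

For $0<g\le1$, define
\[
 Z_g:=\{q\in\HHH\mid\norm{F(q)}\le g\},\qquad \Phi_g(p):=\dist^2(p,Z_g),
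 \qquad h(g):=\begin{cases}\sqrt g,&\delta=0,\\ g,&\delta>0.\end{cases}
\]

\begin{lemma}\label{lm:F}
\begin{itemize}
\item[\rm(a)] $F$ is continuous and monotone, and $F^{-1}(0)=\Sol$.
\item[\rm(b)] A regular sample at a point of $Z_g$ satisfies
$\norm e+\norm f\le Ch(g)$.
\item[\rm(c)] A regular sample at a point outside $Z_g$ satisfies
$\norm e\ge cg$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Monotonicity follows from Lemmas~\ref{lm:sample}(a) and~\ref{lm:cubic}. By
Lemmas~\ref{lm:sample}(b) and~\ref{lm:regular}(a), $F(q)=0$ exactly when the
reference sample has $e=f=0$, that is, when $q\in\Sol$.

For continuity, compare the reference samples at $q$ and $q+\Delta q$.
Lemma~\ref{lm:cubic} and the monotonicity of $T_i$ give
\[
 c\norm{\Delta e_i}^3\le\inner{\Delta e_i}{\Delta f_i}
 \le C\norm{\Delta q}\big(\norm{\Delta e_i}+\norm{\Delta f_i}
 +\norm{\Delta q}\big).
\]
Also $\norm{\Delta f_i}\le C(1+\norm{e_i}+\norm{\Delta e_i})\norm{\Delta e_i}$.
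Hence $\Delta e_i\to0$ and $\Delta f_i\to0$ as $\Delta q\to0$.

(b), (c) By Lemma~\ref{lm:regular}(c) and \eqref{eq:regular}, it suffices to
estimate $\norm e$ for the reference sample. On $Z_g$ we have
$\psi(\norm e)\le Cg\le C$. Thus $\norm e\le C$, and then
$\norm e(\delta+\norm e)\le Cg$. Outside $Z_g$ we have
$g<C\norm e(1+\norm e)$.
\end{proof}

A point $\bar p\in\Sol$ has a sample with $e=f=0$ and $v=0$.
Lemma~\ref{lm:sample}(a) thus gives $\inner{p^k-\bar p}{v^k}\ge\varphi_k$. If
$\varphi_k>0$, Step 2 therefore decreases the squared distance to $\bar p$ by at
least $\tau_k(2-\tau_k)\varphi_k^2/\norm{v^k}^2$. If $\varphi_k\le0$, then
$e^k=0$. By Lemma~\ref{lm:regular}(a), in both cases
\begin{equation}\label{eq:fejer}
 \norm{p^{k+1}-\bar p}^2\le\norm{p^k-\bar p}^2-c\,\psi(\norm{e^k})^2 .
\end{equation}
With $\chi$ as in Lemma~\ref{lm:defect}, set
\begin{equation}\label{eq:nu}
 \nu_\chi:=\log_2\frac{2+2\chi}{\tup+2\chi}>0 .
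\end{equation}

\begin{proposition}\label{pr:levels}
Fix $k_0$ and let $M(g):=\sup_{k\ge k_0}\Phi_g(p^k)$. If $0<g\le g'\le1$ and
$p^{k_0}\in Z_g$, then
\[
 M(g')\le\Big(2^{-\nu_\chi}+C\frac{h(g)}{g'}\Big)M(g)+Ch(g')^2 .
\]
\end{proposition}
\begin{proof}
Since $\Sol\subset Z_g\subset Z_{g'}$, inequality \eqref{eq:fejer} gives
$M(g')\le M(g)\le\dist^2(p^0,\Sol)$. By enlarging $C$, we may therefore assume
that $s:=h(g)/g'$ is smaller than a fixed constant.

Take $k>k_0$ with $p^k\notin Z_{g'}$. Let $j\in[k_0,k)$ be the last index before
$k$ with $p^j\in Z_{g'}$. Lemmas~\ref{lm:sample}(b) and~\ref{lm:F}(b) give
\begin{equation}\label{eq:exit}
 \Phi_{g'}(p^{j+1})\le\norm{p^{j+1}-p^j}^2\le Ch(g')^2 .
\end{equation}
Let $j<l<k$, so that $\norm{e^l}\ge cg'$ by Lemma~\ref{lm:F}(c). Given
$q\in\HHH$, put $q^+=J_{\alpha_lF}(q)$, and mark the reference sample at $q^+$ by
primes. Lemmas~\ref{lm:move}(b) and~\ref{lm:sample}(a) yield
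\begin{equation}\label{eq:step}
 \norm{p^{l+1}-q^+}^2\le\norm{p^l-q}^2+\tup\alpha_l\varphi_l
 -2\alpha_l\inner{e^l-e'}{f^l-f'} .
\end{equation}
By Lemma~\ref{lm:move}(a), the map $q\mapsto q^+$ preserves both $Z_g$ and
$Z_{g'}$.

First take the infimum in \eqref{eq:step} over $q\in Z_{g'}$, using
Lemma~\ref{lm:defect}(b):
\[
 \Phi_{g'}(p^{l+1})\le\Phi_{g'}(p^l)+a\,\alpha_l\varphi_l,
 \qquad a:=\tup+2\chi .
\]
If instead $q\in Z_g$, then $\norm{e'}\le Ch(g)\le Cs\norm{e^l}$, and
Lemma~\ref{lm:regular}(b) gives
\[
 \Phi_g(p^{l+1})\le\Phi_g(p^l)-b\,\alpha_l\varphi_l,
 \qquad b:=2-\tup-C_2s .
\]
As $s$ is small, $b\ge(2-\tup)/2$. Let $Q=\sum_{j<l<k}\alpha_l\varphi_l$. Summing
over $l$, and using \eqref{eq:exit} and $\Phi_{g'}\le\Phi_g$, we obtain
\[
 \Phi_{g'}(p^k)\le Ch(g')^2+aQ,\qquad \Phi_{g'}(p^k)\le M(g)-bQ .
\]
Eliminating $Q$ gives $\Phi_{g'}(p^k)\le\frac a{a+b}M(g)+Ch(g')^2$. Finally,
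$a/(a+b)\le2^{-\nu_\chi}+Cs$.
\end{proof}

\begin{theorem}[Convergence and upper bounds]\label{th:upper}
Assume {\rm(A1)--(A4)}. Every run of Algorithm 1 converges weakly to a point of
$\Sol$. Moreover, for all $N\ge3$:
\begin{itemize}
\item[\rm(a)] If $\delta=0$, then, with $\nu_\chi$ given by \eqref{eq:chi} and
\eqref{eq:nu},
\[
 \min_{k\le N}\res(p^k)\le CN^{-1/4},\qquad
 \res(p^N)\le C\Big(\frac{\ln\ln N}{\ln N}\Big)^{\nu_\chi/2}.
\]
\item[\rm(b)] If $\delta>0$, then $\min_{k\le N}\res(p^k)\le CN^{-1/2}$ and
$\res(p^N)\le CN^{-c}$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:fejer}, $\sum_k\psi(\norm{e^k})^2\le C$. Hence $\norm{e^k}\le C$ and
$e^k\to0$. Lemmas~\ref{lm:sample}(b) and~\ref{lm:regular}(c), together with
\eqref{eq:regular}, give
\[
 \res(p^k)+\norm{F(p^k)}\le C\norm{e^k}.
\]
Since $F$ is maximal monotone, all weak cluster points of $(p^k)$ lie in
$F^{-1}(0)=\Sol$. Weak convergence follows from \eqref{eq:fejer}.

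The summability also provides $k_0\le N$ with
$\norm{e^{k_0}}\le Ch(N^{-1/2})$. This proves both best-iterate bounds, and shows
that $\norm{F(p^{k_0})}\le C_3N^{-1/4}$. Define $M$ with this $k_0$. Since $\res$
is Lipschitz and at most $Ch(g)$ on $Z_g$,
\begin{equation}\label{eq:resM}
 \res(p^N)^2\le C\big(M(g)+h(g)^2\big)\qquad(0<g\le1).
\end{equation}
The residuals are bounded, so we may assume that $N$ is large.

(a) Put $g_0=(\ln N)^{-\nu_\chi}$ and $g_{j+1}=4^{-j}g_j^2$. Then
$h(g_{j+1})/g_j=2^{-j}$ and $\ln(1/g_j)\le2^j\ln(4/g_0)$. Let $J$ be the largest
index with $g_J\ge C_3N^{-1/4}$. The bound on $\ln(1/g_{J+1})$ gives
$2^{-J}\le C\ln\ln N/\ln N$. For $j<J$, Proposition~\ref{pr:levels} yields
\[
 M(g_j)\le(2^{-\nu_\chi}+C2^{-j})M(g_{j+1})+Cg_j .
\]
Since $\prod_j(1+C2^{-j})<\infty$, iteration gives
$M(g_0)\le C(2^{-\nu_\chi J}+g_0)$. Apply \eqref{eq:resM} with $g=g_0$.

(b) Put $g_j=N^{-1/8}R^{-j}$, where the constant $R>1$ is so large that the
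factor $2^{-\nu_\chi}+C/R$ in Proposition~\ref{pr:levels} is less than $1$.
Define $J$ as in (a). Now $J\ge c\ln N$, and the same iteration gives
$M(g_0)\le CN^{-c}+Cg_0^2$. Apply \eqref{eq:resM} again.
\end{proof}

\section{Lower bounds}\label{sec:low}

Throughout this section $n=2$, $G_1=G_2=I$ and $m_1=m_2=m$. Thus $p=(z,w)$, with
$w_1=w$ and $w_2=-w$. Fix $m,\gamma>0$, $\theta\in[\thl,\thu]$ and
$\tau\in[\tal,\tup]$. The \emph{$(\theta,\tau)$-run} is the run of Algorithm 1
with $\delta=0$ and $\tau_k\equiv\tau$ in which the middle term of
\eqref{eq:rule} always equals $\theta$. By comment (ii), it is determined by the
problem and $p^0$.

The best-iterate bound is attained by a rotation.

\begin{proposition}\label{pr:best}
For every $N\ge1$ there is a linear problem in $\R^2$, and a point $p^0$ with
$\dist(p^0,\Sol)\le1$, whose $(\theta,\tau)$-run satisfies
$\min_{k\le N}\res(p^k)\ge cN^{-1/4}$.
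\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $A_i=0$ and $D_i(x)=x/(\mathrm i\Omega)$,
where $\Omega^4=\theta/(2m^2N)$, and start from $p^0=(0,1)$. At a point $(0,w)$,
the two blocks have the same stepsize $\rho$, and $(x_2,y_2)=-(x_1,y_1)$. The next
iterate is therefore $(0,w^+)$ with $w^+=w-\tau x_1/\rho$.

We have $w=y_1+x_1/\rho$ and $x_1=\mathrm i\Omega y_1\perp y_1$. Hence
$|x_1|\le\Omega|w|$ and
\[
 0\le|w|^2-|w^+|^2=\tau(2-\tau)\frac{|x_1|^2}{\rho^2}
 \le\frac{m^2}\theta|x_1|^4\le\frac{|w|^4}{2N}.
\]
So $|w^k|^2\ge1/2$ for $k\le N$. It remains to note that
$\res(0,w)^2=2\Omega^2|w|^2/(1+\Omega^2)$.
\end{proof}

\head{Motivation.}
The following picture guides the last-iterate construction; the proofs do not
rely on it. When the error has size $\eps$, the stepsize is about $1/\eps$, and
the primal and dual parts of $v^k$ can have sizes $\eps^2$ and $\eps$. A primal
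component rotating with speed $g$ is then damped when $\eps\approx\sqrt g$. A
fraction close to $\tau/2$ of the squared norm that it loses can be gained by a
dual component of speed $\sqrt g$. The operators turn this component into the
primal space, and the process repeats. Starting from a speed that is a power of
$1/N$, about $\log_2\ln N$ rounds are needed. The surviving squared norm is about
$(\tau/2)^{\log_2\ln N}=(\ln N)^{-\nu}$.

\medskip
We first reduce the task to a finite system of equations and inequalities. Let
$X,Y$ be Hilbert spaces. Given $q_0,\dots,q_{K+1}\in X\times Y$ and positive
numbers $\lambda_k,s_k$ for $0\le k\le K$, set
\begin{equation}\label{eq:du}
 d_k=(a_k,b_k):=\frac{q_k-q_{k+1}}{\lambda_k},\qquad
 u_k:=q_k-(a_k/s_k,\ s_kb_k).
\end{equation}
We will require, for $0\le j,k\le K$,
\begin{gather}
 \norm{a_k}^2/s_k^2+\norm{b_k}^2=s_k^2,\qquad
 \lambda_k\norm{d_k}^2=\tau s_k^3,\label{eq:P1}\\
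 \inner{u_k}{d_k}\ge0,\qquad\inner{u_j-u_k}{d_j-d_k}\ge0 .\label{eq:P2}
\end{gather}

\begin{lemma}\label{lm:interp}
Suppose that \eqref{eq:P1} and \eqref{eq:P2} hold. Then there are a problem of
dimension at most $2K+5$ satisfying {\rm(A1)--(A4)}, and a point $p^0$ with
$\dist(p^0,\Sol)\le C\norm{q_0}$, such that:
\begin{itemize}
\item[\rm(a)] The $(\theta,\tau)$-run is exact, and
$\rho_i^k=1/(\sqrt\gamma\,s_k)$ for $k\le K$.
\item[\rm(b)] For $N\le K$,
\[
 \inner{q_N-u_K}{d_K}\le
 C\res(p^N)\big(\norm{q_N-u_K}+\norm{d_K}+\res(p^N)\big).
\]
\end{itemize}
Here $C$ depends only on $m$, $\gamma$ and $\theta$.
\end{lemma}
\begin{proof}
Write $q_k=(q_k^X,q_k^Y)$ and $u_k=(u_k^X,u_k^Y)$. Replace $X$ and $Y$ by the
spans of the $q_k^X$ and of the $q_k^Y$, and regard them as orthogonal subspaces
of $X\oplus Y$. Put $\ell=\sqrt{\gamma\theta}/m$. With upper signs for $i=1$ and
lower signs for $i=2$, define
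\[
 z^k=\ell q_k^X,\quad w^k=\sqrt\gamma\,\ell q_k^Y,\quad
 x_i^k=\ell(u_k^X\pm b_k),\quad y_i^k=\sqrt\gamma\,\ell(a_k\pm u_k^Y).
\]
Orthogonality gives
$\inner{x_i^j-x_i^k}{y_i^j-y_i^k}=\sqrt\gamma\,\ell^2\inner{u_j-u_k}{d_j-d_k}$
and $\inner{x_i^k}{y_i^k}=\sqrt\gamma\,\ell^2\inner{u_k}{d_k}$. By
\eqref{eq:P2}, the pairs $(x_i^k,y_i^k)$ and $(0,0)$ lie in the graph of a
maximal monotone operator $\hat A_i$. On $(X\oplus Y)\times\R$, let
\[
 A_i(x,\xi)=\hat A_i(x)\times\{0\},\qquad D_i(x,\xi)=(0,\,m|\xi|\xi/2).
\]
Then (A1)--(A4) hold and $0\in\Sol$. We give all the vectors above the last
coordinate $\xi=0$. This coordinate stays zero along the run, and $D_i$ and
$D_i'$ vanish there. So the run is exact.

With $\rho=1/(\sqrt\gamma\,s_k)$ we have
\[
 z^k-x_i^k=\ell(a_k/s_k\mp b_k)=\rho(y_i^k-w_i^k).
\]
Thus $x_i^k=J_{\rho A_i}(z^k+\rho w_i^k)$. The first equation in \eqref{eq:P1}
gives $\norm{z^k-x_i^k}=\ell s_k$, so $(m\rho\norm{z^k-x_i^k})^2=\theta$. In
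particular $x_i^k\ne z^k$, so $w_i^k\notin T_i(z^k)$. Next,
\[
 v^k=2\ell(a_k/\sqrt\gamma,\ b_k),\qquad\norm{v^k}^2=4\ell^2\norm{d_k}^2,
 \qquad\varphi_k=2\sqrt\gamma\,\ell^2s_k^3 .
\]
The second equation in \eqref{eq:P1} gives $\alpha_k=\sqrt\gamma\,\lambda_k/2$.
Hence Step 2 maps $(z^k,w^k)$ to $(z^{k+1},w^{k+1})$, and (a) follows by
induction.

For (b), put $e=z^N-x_1^K$ and $f=y_1^K-w^N$. Then
\[
 \inner ef=\sqrt\gamma\,\ell^2\inner{q_N-u_K}{d_K},\qquad
 \norm e+\norm f\le C(\norm{q_N-u_K}+\norm{d_K}).
\]
If $(z^N-e',w^N+f')\in\Gr T_1$, monotonicity gives
$\inner ef\le\inner{e'}f+\inner e{f'}-\inner{e'}{f'}$. Choose the point of
$\Gr T_1$ nearest to $(z^N,w^N)$.
\end{proof}

\head{A curve of rotations.}
Let $\nu=\log_2(2/\tau)$, fix $\eta>0$, and put $\mu=\nu+\eta$. For $R\ge1$, take
a smooth function $\vartheta$ equal to $\pi/2$ on $[0,R]$ and to $0$ on
$[R+1,\infty)$. For $x\ge0$, define
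\[
 H(x)=(H_1(x),H_2(x)):=
 \exp\Big(-\int_x^\infty\sin^2\vartheta\Big)\,(\sin\vartheta(x),\cos\vartheta(x)),
 \qquad\Theta:=H'-(H_1,0).
\]
Then $|H|\le1$ and $H'\cdot H=H_1^2$. Consequently
\begin{equation}\label{eq:Theta}
 \Theta\cdot H=0,\qquad\operatorname{supp}\Theta\subset[R,R+1],\qquad
 \Gamma:=\int_0^\infty H_1^2=\frac{1-|H(0)|^2}2 .
\end{equation}
For $\kappa\ge2$, set
\[
 \beta=\frac\tau{2\kappa+2},\qquad c_*=\frac{1-\beta}{4^\mu\Gamma},\qquad
 \beta_0=\frac{2^\mu c_*}{2\kappa}.
\]
As $R,\kappa\to\infty$, we have $\Gamma\to1/2$ and
$\beta_0/\beta\to2^{1-\mu}/\tau=2^{-\eta}$. We fix $R$, $\vartheta$ and $\kappa$
so that
\begin{equation}\label{eq:room}
 \beta_0<\beta .
\end{equation}
This is the step that requires $\mu>\nu$.

Let $L(y)=(1+|\ln y|)^{\mu-1}$ and $I_j(\eps)=\int_\eps^1s^{-j-1}L(s)\,ds$ for
$j=2,3,4$. L'H\^opital's rule gives, as $\eps\downarrow0$,
\begin{equation}\label{eq:I}
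 I_j(\eps)\sim\frac{L(\eps)}{j\eps^j},\qquad\text{and hence}\qquad
 \frac{L(1/I_j(\eps))}{I_j(\eps)}\sim j^\mu\eps^j .
\end{equation}
For a large integer $N$, put
\[
 E=(\ln N)^{-\nu-2\eta},\qquad\eps_*=(\ln N)^{-(\nu+3\eta)/2},\qquad
 t_*=EI_3(\eps_*).
\]
Define the decreasing function $\eps=\eps(t)$ on $[t_*,N]$ by $t=EI_3(\eps)$. The
run will traverse this interval from right to left. We abbreviate
$I_j=I_j(\eps(t))$ and $\zeta=\eps/\sqrt{EL(\eps)}$.

From now on, $O(\cdot)$, $o(\cdot)$ and $\sim$ refer to $N\to\infty$, and are
\emph{uniform in all times in $[t_*,N]$ and in all indices}. Since
$\eps\le\eps_*$ and $\eps^2/L(\eps)$ is increasing near $0$, we have
$\zeta=o(1)$. Differentiation and \eqref{eq:I} give
\begin{equation}\label{eq:scales}
 \frac{d(EI_2)}{dt}=\eps,\quad\frac{d(EI_4)}{dt}=\frac1\eps,\quad
 EI_2\sim\frac1{2\zeta^2},\quad t\sim\frac1{3\eps\zeta^2},\quad
 EI_4\sim\frac1{4\eps^2\zeta^2}.
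\end{equation}
Also $d\ln\eps/d\ln t\sim-1/3$. Therefore
\begin{equation}\label{eq:slow}
 t'\sim t\quad\Longrightarrow\quad\eps(t')\sim\eps(t)\ \text{ and }\
 I_j(\eps(t'))\sim I_j(\eps(t)).
\end{equation}
Since $t_*\to\infty$, this applies whenever $t'-t=O(1)$. Finally, $I_3\le N/E$
and $I_4\le I_3/\eps$ imply, for large $N$,
\begin{equation}\label{eq:range}
 \eps\ge N^{-1/2},\qquad1\le I_2\le I_4=o(N^2).
\end{equation}

Let $X$ be the complex $L^2$ space of the measure
$d\varpi=c_*EL(y)\,dy/y$ on $[N^{-2},\infty)$. Define
\[
 \Omega(y)=\sqrt{y/E},\qquad
 \Psi(y,t)=\exp(-\kappa yI_2)\,H(yI_4)\in\R^2,\qquad
 B(t)=\diag(\kappa\eps-1/\eps,\ \kappa\eps).
\]
We use three curves in $X\times X$:
\[
 P(t)=\exp(\mathrm i\Omega t)\Psi(\cdot,t),\qquad V(t)=\mathrm i\Omega P(t),
 \qquad U(t)=P(t)+B(t)V(t).
\]
They are continuously differentiable because $\Psi$ and its time derivatives
decay exponentially in $y$. A dot denotes $d/dt$.

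\begin{lemma}\label{lm:curve}
\begin{itemize}
\item[\rm(a)] $\norm P=o(1)$, $\norm{V_1}^2\sim(1-\beta)\eps^4$ and
$\norm{V_2}^2\sim\beta_0\eps^2$.
\item[\rm(b)] $\norm{\dot P-V}=o(\eps^2)$ and $\norm{\dot V}=o(\eps)$.
\item[\rm(c)] For $t,t'\in[t_*,N]$,
\[
 \inner{U(t)}{\dot P(t')}+\inner{U(t')}{\dot P(t)}
 =o\big(\eps(t)^3+\eps(t')^3\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $I_2\ge1$, we have $\norm P^2=O(E(\ln N)^\mu)=o(1)$. For $i=1,2$,
\[
 \norm{V_i}^2=c_*\int_{N^{-2}}^\infty L(y)\exp(-2\kappa yI_2)H_i(yI_4)^2\,dy .
\]
Substitute $x=yI_4$ for $i=1$, and $x=yI_2$ for $i=2$. The ratio
$L(x/I_j)/L(1/I_j)$ tends to $1$ and is at most $(1+|\ln x|)^{|\mu-1|}$. The
lower limits of integration tend to $0$ by \eqref{eq:range}, and
$I_2/I_4=o(1)$. Dominated convergence and \eqref{eq:I} give
$\norm{V_1}^2\sim c_*\Gamma4^\mu\eps^4$ and
$\norm{V_2}^2\sim c_*2^\mu\eps^2/(2\kappa)$, as claimed.

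(b) Note that $H'$ is supported in $[0,R+1]$. For $l=2,3$, the same substitutions
and \eqref{eq:scales} give
\[
 \norm{\Omega^l\Psi}=O(\eps\zeta^{l-1}),\qquad
 \norm{\Omega^lH'(yI_4)}=O\big(\eps^2(\eps\zeta)^{l-1}\big).
\]
By \eqref{eq:scales},
\begin{equation}\label{eq:dot}
 \dot\Psi=-\kappa\eps\Omega^2\Psi
 +\eps^{-1}\Omega^2\exp(-\kappa yI_2)H'(yI_4).
\end{equation}
Hence $\norm{\dot P-V}=\norm{\dot\Psi}=O(\eps^2\zeta)$ and
$\norm{\dot V}\le\norm{\Omega^2\Psi}+\norm{\Omega\dot\Psi}=O(\eps\zeta)$.

(c) We have
\[
 \inner{P(t)}{P(t')}=\int\cos(\Omega(t-t'))\,\Psi(y,t)\cdot\Psi(y,t')\,d\varpi .
\]
The operator $\partial_t+\partial_{t'}$ annihilates the cosine. Moreover,
$\norm{BV}=O(\eps)$ by (a), so (b) gives
\[
 \inner{B(t)V(t)}{\dot P(t')}=\inner{B(t)V(t)}{V(t')}
 +o\big(\eps(t)\eps(t')^2\big).
\]
Up to an admissible error, the left side of (c) is therefore $J(t,t')+J(t',t)$,
where
\[
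 J(t,t')=\int\cos(\Omega(t-t'))\,
 (\dot\Psi+\Omega^2B\Psi)(y,t)\cdot\Psi(y,t')\,d\varpi .
\]
It suffices to prove that $J(t,t')=o(\eps(t)^3)$.

By \eqref{eq:dot},
$\dot\Psi+\Omega^2B\Psi=\eps^{-1}\Omega^2\exp(-\kappa yI_2)\Theta(yI_4)$. With
$\eps$, $\zeta$ and $I_j$ evaluated at $t$, it follows that
\[
 J(t,t')=\frac{c_*L(1/I_4)}{\eps I_4}\int_R^{R+1}\cos(\Lambda\sqrt x)\,g(x)\,dx,
\]
where
\[
 \Lambda=\frac{t-t'}{\sqrt{EI_4}},\qquad
 g(x)=\frac{L(x/I_4)}{L(1/I_4)}\exp(-\kappa xI_2/I_4)\,
 \Theta(x)\cdot\Psi(x/I_4,t').
\]
The factor in front of the integral is $O(\eps^3)$ by \eqref{eq:I}. We show that
the integral is $o(1)$.

The functions $x\exp(-x)$ and $xH'(x)$ are bounded. So $\Psi(y,t')$ and
$y\,\partial_y\Psi(y,t')$ are bounded uniformly in $y$ and $t'$. The function
$yL'(y)/L(y)$ is bounded on $(0,1)$ as well. Thus $g$ and $g'$ are $O(1)$ on
$[R,R+1]$. If $|\Lambda|\ge\zeta^{-1/2}$, integration by parts bounds the
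integral by $O(1/|\Lambda|)=o(1)$.

If $|\Lambda|<\zeta^{-1/2}$, then \eqref{eq:scales} gives
$|t-t'|/t=O(\zeta^{1/2})$. By \eqref{eq:slow} and $I_2/I_4=o(1)$, we have
$\Psi(x/I_4,t')=H(x)+o(1)$ on $[R,R+1]$. So $g=o(1)$ by \eqref{eq:Theta}.
\end{proof}

\head{From the curve to a run.}
Sampling $P$ gives \eqref{eq:P2} up to small errors. Inequality \eqref{eq:room}
leaves room for an additional dual component. This component will absorb those
errors and make \eqref{eq:P1} hold exactly.

Let $K=N+\lceil1/\eps_*\rceil$ and $t_{K+1}=t_*$. For $k=K,\dots,0$, define
\[
 \eps_k=\eps(t_{k+1}),\qquad\lambda_k=(2\kappa+2)\eps_k,\qquad
 t_k=t_{k+1}+\lambda_k .
\]
All these times lie in $[t_*,N]$ for large $N$, because
$t_*+(K+1)(2\kappa+2)\eps_*=o(N)$.

\begin{proposition}\label{pr:data}
For all large $N$, there are a Hilbert space $Y_0$, vectors
$\xi_0,\dots,\xi_{K+1}\in Y_0$ and numbers $s_k\sim\eps_k$ such that
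$\norm{\xi_k}+\norm{\xi_{k+1}}=O(\eps_k^2)$ for $k\le K$, and the points
\[
 q_k:=\big(P_1(t_k),\,(P_2(t_k),\xi_k)\big)\in X\times Y,\qquad Y:=X\times Y_0,
\]
satisfy \eqref{eq:P1} and \eqref{eq:P2}.
\end{proposition}
\begin{proof}
Let $\hat d_k=(a_k,\hat b_k)$ be the mean of $\dot P$ over $[t_{k+1},t_k]$. This
is the $X\times X$ part of $d_k$. By Lemma~\ref{lm:curve}(b) and
\eqref{eq:slow}, for $t\in[t_{k+1},t_k]$,
\begin{equation}\label{eq:mean}
 \dot P(t)=\hat d_k+o(\eps_k^2),\qquad V(t)=\hat d_k+o(\eps_k^2).
\end{equation}
In particular, $\norm{a_k}^2\sim(1-\beta)\eps_k^4$ and
$\norm{\hat b_k}^2\sim\beta_0\eps_k^2$.

\emph{Step 1: the equations.} Eliminate $\norm{b_k}^2$ from \eqref{eq:P1}, and
write $s_k=s\eps_k$ and $A=\norm{a_k}^2/\eps_k^4$. The remaining equation is
\[
 s^2-As^{-2}+A\eps_k^2-\beta s^3=0 .
\]
Near $s=1$, its left side converges uniformly to $s^2-(1-\beta)s^{-2}-\beta s^3$.
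This limit vanishes at $s=1$, with derivative $4-5\beta>0$. So there is a root
$s=1+o(1)$, which defines $s_k$. Both equations in \eqref{eq:P1} now hold
provided that
\[
 \norm{\xi_k-\xi_{k+1}}^2=\Delta_k:=
 \lambda_k^2\big(s_k^2-\norm{a_k}^2/s_k^2-\norm{\hat b_k}^2\big).
\]
By \eqref{eq:room}, $\Delta_k\sim(\beta-\beta_0)\lambda_k^2\eps_k^2>0$. Put
$\Delta_{K+1}=\Delta_K$. Then $\Delta_{k+1}\sim\Delta_k$ by \eqref{eq:slow}.
Prescribe
\[
 \norm{\xi_k}^2=\frac{\Delta_k}2,\qquad
 \inner{\xi_k}{\xi_{k+1}}=\frac{\Delta_{k+1}-\Delta_k}4,\qquad
 \inner{\xi_j}{\xi_k}=0\quad(|j-k|\ge2).
\]
For large $N$ this symmetric matrix is diagonally dominant, so it is a Gram
matrix. The corresponding vectors satisfy $\norm{\xi_k-\xi_{k+1}}^2=\Delta_k$ and
have the stated size.

\emph{Step 2: the contribution of the curve.} Let $\hat u_k$ be the $X\times X$
part of $u_k$. By \eqref{eq:mean}, the mean of $P$ over $[t_{k+1},t_k]$ is
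$P(t_k)-\lambda_k\hat d_k/2+o(\eps_k^3)$. Thus $\hat u_k$ equals this mean plus
\[
 \diag\big(\lambda_k/2-1/s_k,\ \lambda_k/2-s_k\big)\,\hat d_k+o(\eps_k^3).
\]
On this interval, each diagonal entry is $1+o(1)$ times the corresponding entry
of $B(t)$. Using \eqref{eq:mean} again, we see that $\hat u_k$ differs from the
mean of $U$ by $o(\eps_k)$ in the first component and by $o(\eps_k^2)$ in the
second.

The components of $\hat d_j$ are $O(\eps_j^2)$ and $O(\eps_j)$. So the inner
product of this difference with $\hat d_j$ is
$o(\eps_k\eps_j^2+\eps_k^2\eps_j)$. Averaging Lemma~\ref{lm:curve}(c) over the
two intervals now gives, for all $j,k$, including $j=k$,
\begin{equation}\label{eq:small}
 \inner{\hat u_j}{\hat d_k}+\inner{\hat u_k}{\hat d_j}=o(\eps_j^3+\eps_k^3).
\end{equation}

\emph{Step 3: the inequalities.} The $Y_0$ parts of $d_k$ and $u_k$ are
\[
 \tilde d_k=(\xi_k-\xi_{k+1})/\lambda_k,\qquad
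 \tilde u_k=(1-\omega_k)\xi_k+\omega_k\xi_{k+1},
\]
where $\omega_k=s_k/\lambda_k\sim\omega:=1/(2\kappa+2)\le1/6$. The Gram matrix
gives
\[
 \inner{\tilde u_k}{\tilde d_k}\sim(\tfrac12-\omega)\Delta_k/\lambda_k,
 \qquad\text{so}\qquad\inner{\tilde u_k}{\tilde d_k}\ge c\eps_k^3,
\]
with $c>0$ independent of $N$ and $k$. For $j\ne k$, it gives
\[
 \inner{\tilde u_j}{\tilde d_k}+\inner{\tilde u_k}{\tilde d_j}=
 \begin{cases}
 -(\frac12-\omega+o(1))\Delta_k/\lambda_k,&|j-k|=1,\\
 o(\eps_k^3),&|j-k|=2,\\
 0,&|j-k|\ge3.
 \end{cases}
\]
Together with \eqref{eq:small}, these estimates show that
\[
 \inner{u_k}{d_k}\ge(c-o(1))\eps_k^3,\qquad
 \inner{u_j-u_k}{d_j-d_k}\ge(c-o(1))(\eps_j^3+\eps_k^3)\quad(j\ne k).
\]
The error terms are uniform, so \eqref{eq:P2} holds for large $N$.
\end{proof}

\begin{theorem}[Logarithmic lower bound]\label{th:lower}
Fix $m,\gamma,\eta>0$ and $\theta,\tau\in(0,2)$, and let $\nu=\log_2(2/\tau)$.
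For every sufficiently large $N$, there is a problem of dimension $O(N)$
satisfying {\rm(A1)--(A4)}, with $n=2$, $G_i=I$ and $m_i=m$, and there is $p^0$
with $\dist(p^0,\Sol)\le1$, such that the $(\theta,\tau)$-run is exact and
\[
 \res(p^N)\ge(\ln N)^{-\nu/2-2\eta}.
\]
Its stepsizes satisfy $\rho_i^k=O(N^{1/2})$ for $k\le N$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:interp} to the data of Proposition~\ref{pr:data}. By
Lemma~\ref{lm:curve}(a), $\norm{q_0}=o(1)$, so $\dist(p^0,\Sol)\le1$ for large
$N$. The stepsize bound follows from \eqref{eq:range}.

We have $t_N-t_*=O(1)$. Hence $\eps(t)\sim\eps_*$ on $[t_*,t_N]$, and
$t_N-t_K\sim2\kappa+2$. Regard $V(t_K)$ as a vector of $X\times Y$ with zero
$Y_0$ part. Lemma~\ref{lm:curve}(b) and the bound on the $\xi_k$ give
\[
 q_N-q_K=(2\kappa+2)V(t_K)+o(\eps_*),\qquad
 d_K=V(t_K)+\tilde d_K+o(\eps_*).
\]
Here $\tilde d_K=O(\eps_*)$ is orthogonal to $V(t_K)$. By \eqref{eq:du},
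$\norm{q_K-u_K}=O(\eps_*)$ and $\inner{q_K-u_K}{d_K}\ge0$. Therefore
\[
 \inner{q_N-u_K}{d_K}\ge\big((2\kappa+2)\beta_0+o(1)\big)\eps_*^2,\qquad
 \norm{q_N-u_K}+\norm{d_K}=O(\eps_*).
\]
Lemma~\ref{lm:interp}(b) forces $\res(p^N)\ge c\eps_*$, with $c>0$ independent of
$N$. Since $\eps_*=(\ln N)^{-\nu/2-3\eta/2}$, the result follows.
\end{proof}

\begin{corollary}\label{co:final}
Consider problems of any dimension with $n=2$, $G_i=I$, $m_i=m$ and
$\dist(p^0,\Sol)\le1$. Fix $m,\gamma,\thl,\thu,\tal,\tup$, and let
$\nu=\log_2(2/\tup)$.
\begin{itemize}
\item[\rm(a)] If $\delta=0$, the supremum of $\res(p^N)$ over all runs lies
between $(\ln N)^{-\nu/2-o(1)}$ and $(\ln N)^{-\nu_\chi/2+o(1)}$.
\item[\rm(b)] If $\delta=0$ and $\thl=\thu$, the supremum over all exact runs is
$(\ln N)^{-\nu/2+o(1)}$.
\item[\rm(c)] Let $\thl<\thu$. For every sufficiently small $\delta>0$, some run
of the capped algorithm satisfies $\res(p^N)\ge(\ln N)^{-\nu/2-o(1)}$ at
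$N=\lfloor1/\delta\rfloor$, where $o(1)$ refers to $\delta\downarrow0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a) and (b), combine Theorem~\ref{th:upper}(a) with Theorem~\ref{th:lower}
for $\tau=\tup$ and arbitrarily small $\eta$. In (b), formula \eqref{eq:chi}
gives $\chi=0$.

For (c), take in addition $\theta=\thl$. For $k\le N$ we have
$\delta\rho_i^k=O(N^{-1/2})$, which is eventually less than $\thu-\thl$. So the
same steps satisfy \eqref{eq:rule} with the cap in place.
\end{proof}

\noindent We end with the limitations of these results.
\begin{itemize}
\item[(i)] The problem in Theorem~\ref{th:lower} and its dimension depend on $N$.
The theorem does not exclude faster rates in a fixed dimension.
\item[(ii)] The difficulty of that problem lies in the operators $A_i$. The maps
$D_i$, whose derivatives have least Lipschitz constant $m$, serve only to invoke
the large-step rule. We have not proved the logarithmic lower bound with $A_i=0$,
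or for subdifferentials.
\item[(iii)] When $\chi>0$, the worst-case rate is logarithmic, but we have only
located its exponent between $\nu_\chi/2$ and $\nu/2$.
\end{itemize}

\end{document}
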